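# The Complexity of the Description Logic SHOQ with Number Restrictions on Non-Simple Roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of knowledge base satisfiability in SHOQ when number restrictions may use non-simple roles. For every fixed RBox and fixed set of counted roles, the problem with binary numbers is ExpTime-complete, NExpTime-complete, ExpSpace-complete or undecidable, and a polynomial-time test tells which. Every ExpSpace-complete case becomes NExpTime-complete when numbers are coded in unary. If the RBox and the counted roles are part of the input and range over the decidable cases, the problem is N2ExpTime-complete under either coding. The upper bounds come from tableaux in which caching is organized by a stack of scopes.

## 1 Introduction

Description logics (DLs) describe a domain by concepts, which denote sets, and roles, which denote binary relations. The DL SHOQ adds to ALC transitive roles, role hierarchies, nominals and qualified number restrictions. It permits counting only along *simple* roles, which have no transitive subrole. Thus one cannot both declare *hasPart* transitive and say how many parts of some kind an organ has. In this paper we determine the cost of lifting this restriction, for every role hierarchy.

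Horrocks, Sattler and Tobies [8] showed that lifting it completely causes undecidability. Kazakov, Sattler and Zolin [12] showed that three roles suffice for this, proved decidability under restrictions on role inclusions, and raised the question of which RBoxes are safe. Tight bounds are known when there are no role inclusions. Kazakov and Pratt-Hartmann [11] proved NExpTime-completeness for one transitive role. Kaminski and Smolka [9] gave terminating tableaux for SOQ with counting on transitive roles. Gutiérrez-Basulto, Ibáñez-García and Jung [6] proved this logic NExpTime-complete and also studied its unqualified fragment under both codings of numbers.

Our starting point is the tableau procedure of Nguyen and Golińska-Pilarek [13] for ordinary SHOQ. They prove an exponential time bound in three cases: numbers are unary, the at-most numbers are small, or the at-least numbers are small. For ordinary SHOQ these conditions do not affect the complexity class. We show that they do once non-simple roles are counted. Table 1 summarizes the results. Its terms are defined in Section 2.2.

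| RBox and counted roles | Unary numbers, or small upper bounds, or small lower bounds | Binary numbers |
|---|---|---|
| fixed, all counted roles simple (known) | ExpTime | ExpTime |
| fixed, nested, some counted role non-simple, none critical | NExpTime | NExpTime |
| fixed, nested, some counted role critical | NExpTime | ExpSpace |
| part of the input, nested | N2ExpTime | N2ExpTime |
| fixed, not nested | undecidable | undecidable |

*Table 1. Knowledge base satisfiability. All complexity bounds are tight.*

Our main contribution is the three middle rows. The last row adapts the grid constructions of [8, 12] and shows that no decidable case is missing. For example, let *hasDirectPart* ⊑ *hasPart* ⊑ *relatedTo*, with only *hasPart* transitive. If *relatedTo* is counted, satisfiability is ExpSpace-complete with binary numbers and NExpTime-complete with unary numbers.

Several ingredients come from earlier work. Carrying along the successors that matter for at-most restrictions is the technique of relevant successors from [7, 5]. Choosing deepest witnesses and building a grid level by level follow ideas of [11]. Kazakov [10] used doubly exponential tilings for SROIQ. Our additions are the stack of caches, a grid with exponentially many levels built from a chain of transitive roles, and the use of a counting budget as exponential memory.

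Section 2 gives the definitions, and Section 3 explains why ordinary caching fails. Section 4 presents the tableaux and the main theorems, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation and Semantics

An *RBox* is a finite set of axioms $r\sqsubseteq s$ and $r\circ r\sqsubseteq r$ over role names. There are no inverse roles. A *signature* $\Sigma$ is an RBox together with a set of *counted* roles. From now on $\sqsubseteq$ between roles denotes the reflexive and transitive closure of the inclusions.

We identify roles that are subroles of each other, so $\sqsubseteq$ is a partial order. A role is *transitive*, or *counted*, if one of its names is declared so. It is *simple* if none of its subroles, itself included, is transitive. Role names not mentioned in $\Sigma$ are always available as simple counted roles.

Concepts are given by the following grammar, where $s$ is counted:
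$$C,D::=\top\mid A\mid\{a\}\mid\neg C\mid C\sqcap D\mid C\sqcup D\mid\exists r.C\mid\forall r.C\mid{\ge}n\,s.C\mid{\le}n\,s.C.$$
A *knowledge base* over $\Sigma$ has a TBox of axioms $C\sqsubseteq D$ and a nonempty ABox of assertions $a:C$, $r(a,b)$ and $a\not\doteq b$. The semantics is the usual one, as in [13]. In a given interpretation, $r(a)$ is the set of $r$-successors of $a$, and a concept name also denotes its extension. We write $\sharp X$ for the cardinality of $X$ and $\mathsf N$ for the size of the input.

Read $C\sqsubseteq D$ as $\neg C\sqcup D$. An occurrence of a concept is *positive* if it lies under an even number of operators $\neg$ and ${\le}n\,s$, and *negative* otherwise. The numbers in positive at-most restrictions and negative at-least restrictions are the *upper bounds* of the knowledge base. The other numbers are its *lower bounds*. A bound is *small* if it is at most $\mathsf N$.

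### 2.2 Nested Signatures and Critical Roles

Let $P$ be a set of roles closed under subroles. Take the subroles of the counted roles of $P$, and join two of them if they are comparable. The connected components of this graph are the *components* of $P$.

**Definition 2.1.** The set $P$ is *nested* if every component $K$ of $P$ that contains a transitive role satisfies two conditions:

- $K$ contains a greatest transitive role $t$;
- the set $K-\{r\mid t\sqsubseteq r\}$ is nested.

We call $t$ a *pivot* and write $K_t=K$. A signature is *nested* if its set of roles is.

**Definition 2.2.** A role is *linear* if its subroles, itself included, are transitive and pairwise comparable. A counted role is *critical* if it is not transitive and has a transitive subrole that is not linear.

Both definitions can be checked in polynomial time.

Given a nested signature, we add a new transitive counted role $u$ above all roles. The result is nested and has the same critical roles, and $K_u$ contains every role. The components and pivots met in the recursion have the following properties, which are immediate from Definition 2.1.

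- **(D1)** Components are closed under subroles. Two components are disjoint, or one contains the other.
- **(D2)** For pivots $s$ and $t$, the conditions $t\in K_s$, $t\sqsubseteq s$ and $K_t\subseteq K_s$ are equivalent. So the pivots form a tree with root $u$.
- **(D3)** If $r\in K_t$ is counted, then either $t$ is the greatest transitive subrole of $r$, or $r$ lies in a component of $K_t-\{s\mid t\sqsubseteq s\}$.

Let $k$ be the number of pivots on a longest branch of the tree. By (D3), a simple counted role lies in a component without transitive roles. A non-simple counted role $r$ has a greatest transitive subrole $\tau(r)$, which is a pivot, and $r\in K_{\tau(r)}$.

### 2.3 A Normal Form

A TBox is *normal* if it satisfies two conditions.

1. It consists of Boolean axioms over concept names and of axioms
$$A\sqsubseteq{\ge}n\,r.B\ \ (n\ge1),\qquad A\sqsubseteq{\le}n\,r.B,\qquad A\sqsubseteq\forall r.B.$$
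Roles in at-most axioms are counted. We write $\exists r.B$ as ${\ge}1\,r.B$ for every role.
2. For each axiom $A\sqsubseteq\forall r.B$ and each transitive $q\sqsubseteq r$, there are axioms $A'\sqsubseteq\forall s.A'$ and $A'\sqsubseteq\forall s.B$ such that $q\sqsubseteq s$ and the Boolean axioms imply $A\sqsubseteq A'$.

A knowledge base is turned into a normal TBox in polynomial time, as follows. Express the ABox by axioms with nominals. Replace each nominal $\{a\}$ by a name $O_a$, and add $\top\sqsubseteq\exists u.O_a\sqcap{\le}1\,u.O_a$. Name the subconcepts, using only the inclusion that the polarity requires. Finally, ensure condition 2 with fresh names $A'$ and $s=q$. The axioms added in this last step satisfy condition 2 themselves.

A model of the knowledge base gives a model of the TBox if we make $u$ universal. Conversely, take an element $b$ of a model of the TBox. The set $u(b)$ is closed under all roles and contains exactly one instance of each $O_a$, so it is a model of the knowledge base. Small upper bounds give polynomially bounded at-most numbers, and small lower bounds give polynomially bounded at-least numbers.

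## 3 Traditional Caching and Its Problems

In the tableaux of [13], unnamed individuals with the same label are represented by one node, and their number restrictions are checked locally. Counting on non-simple roles causes three problems for this approach.

- **Successors are not independent.** An element satisfying ${\le}1\,t.B$, with $t$ transitive, forces all its $t$-successors to share one $B$-element. The shared element acts as a nominal, but only in a part of the model.
- **Labels do not determine contexts.** Elements with the same label may see different sets of shared elements. There can be doubly exponentially many such sets, even for a fixed RBox.
- **Exact counts may matter.** Let $t\sqsubseteq r$, with $r$ not transitive. Under ${\le}n\,r.B$, an element with $e$ additional $r$-successors in $B$ has at most $n-e$ $t$-successors in $B$. This bound can decrease exponentially often along a $t$-path.

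## 4 Tableaux with Scoped Caching

We first define the data structures, then describe the technique and give examples. After that we state the tableau conditions and the results. Let $\mathcal T$ be a normal TBox over a nested signature extended by $u$.

### 4.1 Data Structures and the Tableau Framework

A tableau is a certificate that can be checked one branch at a time.

**Definition 4.1.** A *tableau* for $\mathcal T$ is a finite rooted tree in which every node $v$ has a finite *bag* of *records*. The bags are disjoint, and the bag of the root is nonempty. The node $v$ has exactly one child $v_x$ for each record $x$ in its bag. A record is *visible* at $v$ if it is in the bag of $v$ or of an ancestor of $v$.

A record $x$ in the bag of $v$ has these attributes:

- $\mathit{Label}(x)$, a set of concept names satisfying the Boolean axioms;
- $\mathit{Bnd}_t(x)$, a set of concept names, for each pivot $t$;
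- $\mathit{In}(x)$, a set of pivots;
- $\mathit{Pool}_t(x)$, a set of records visible at $v$, for each $t\in\mathit{In}(x)$;
- $\mathit{Succ}_r(x)$, a set of records visible at $v_x$, for each role $r$.

The attributes must satisfy conditions (T1)–(T5) of Section 4.4.

Informally, $\mathit{In}(x)$ lists the pivots along which $x$ may be entered. For $B\in\mathit{Bnd}_t(x)$, the record promises its predecessors that all its $t$-successors in $B$ lie in $\mathit{Pool}_t(x)$.

### 4.2 Techniques for Dealing with Non-Simple Roles

To keep branches short, we maintain a stack of scopes, one for each pivot on a path of the pivot tree. A scope for $t$ has a *leader* and a *cache* of $t$-successors of the leader. Elements that obey the same numerical thresholds as the leader adopt its pool, and can then take their witnesses from its cache.

New records are needed only when a threshold is crossed or a lower pivot is entered. Each such event increases the stack in a lexicographic order, which bounds the length of a branch.

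### 4.3 Illustrative Examples

**Example 4.2.** Let all roles be counted, and let $t,t_1,t_2$ be the only transitive ones.

- The hierarchies $q\sqsubseteq t$ and $t\sqsubseteq r$ are each nested and have no critical role. In their union, $r$ is critical.
- The hierarchy $t_1,t_2\sqsubseteq r$ is not nested.
- The hierarchy $t_1,t_2\sqsubseteq t$ is nested, and $t_1,t_2$ are the children of the pivot $t$. Adding $t\sqsubseteq r$ keeps it nested and makes $r$ critical.

**Example 4.3.** Let $t$ be transitive and counted, and consider
$$A\sqsubseteq\exists t.C\sqcap\exists t.D\sqcap{\le}1\,t.B,\qquad C\sqcup D\sqsubseteq\exists t.B.$$
Let $x$ be an $A$-record with witnesses $y$ and $z$ for $C$ and $D$. Conditions (T5) and (T3) put $B$ into $\mathit{Bnd}_t$ of all three records. By (T4), the $B$-witnesses of $y$ and $z$ belong to their pools. By (T5) for $x$, they are the same record. This record is fixed before $y$ and $z$ are expanded, so the two expansions can be checked independently.

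### 4.4 Tableau Conditions

A concept name $B$ also denotes the set of records whose label contains it. Put
$$\mathit{Succ}_{\sqsubseteq r}(x)=\bigcup_{q\sqsubseteq r}\mathit{Succ}_q(x),\qquad \mathit{Reach}_t(x)=\bigcup_{y\in\mathit{Succ}_{\sqsubseteq t}(x)}\big(\{y\}\cup\mathit{Pool}_t(y)\big).$$
The following must hold for every record $x$, every $A\in\mathit{Label}(x)$ and every pivot $t$.

- **(T1)** If $A\sqsubseteq\forall r.B$ is an axiom, then $\mathit{Succ}_{\sqsubseteq r}(x)\subseteq B$.
- **(T2)** If $A\sqsubseteq{\ge}n\,r.B$ is an axiom, then $\sharp(\mathit{Succ}_r(x)\cap B)\ge n$.
- **(T3)** If $y\in\mathit{Succ}_{\sqsubseteq t}(x)$, then $t\in\mathit{In}(y)$ and $\mathit{Bnd}_t(x)\subseteq\mathit{Bnd}_t(y)$.
- **(T4)** If $t\in\mathit{In}(x)$ and $B\in\mathit{Bnd}_t(x)$, then $\mathit{Reach}_t(x)\cap B\subseteq\mathit{Pool}_t(x)$.
- **(T5)** Let $A\sqsubseteq{\le}n\,r.B$ be an axiom. If $r$ is simple, then $\sharp(\mathit{Succ}_{\sqsubseteq r}(x)\cap B)\le n$. Otherwise $B\in\mathit{Bnd}_{\tau(r)}(x)$ and
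$$\sharp\big((\mathit{Succ}_{\sqsubseteq r}(x)\cup\mathit{Reach}_{\tau(r)}(x))\cap B\big)\le n.$$

### 4.5 Properties of the Tableaux

**Lemma 4.4 (Complexity).** *A tableau with bags of size at most $b$ and branches of at most $H$ nodes has at most $(b+1)^H$ records. The existence of such a tableau can be decided in alternating time polynomial in $b$, $H$ and $\mathsf N$.*

**Theorem 4.5 (Soundness and Completeness).** *Let $\mathcal T$ be a normal TBox over a nested signature extended by $u$.*

1. *If $\mathcal T$ has a tableau, it has a model whose elements are the records.*
2. *If $\mathcal T$ is satisfiable, it has a tableau with bags of size $2^{\mathsf N^{O(k)}}$ and branches of length $2^{O(k\mathsf N)}$.*
3. *For a fixed signature, the branches in item 2 can be made polynomially long if no role is critical, or the at-most numbers are polynomially bounded, or the at-least numbers are polynomially bounded.*

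Together with matching lower bounds, this gives our main results.

**Theorem 4.6 (Fixed Signatures).** *Let $\Sigma$ be a fixed signature with a non-simple counted role. Knowledge base satisfiability over $\Sigma$ has the following complexity.*

1. *If $\Sigma$ is nested and has no critical role, it is NExpTime-complete under both codings.*
2. *If $\Sigma$ is nested and has a critical role, it is ExpSpace-complete under binary coding. It is NExpTime-complete if numbers are unary, or all upper bounds are small, or all lower bounds are small.*
3. *If $\Sigma$ is not nested, it is undecidable.*

The remaining signatures are those of ordinary SHOQ, which is known to be ExpTime-complete under both codings (see [13], and [1] for a stronger counting language).

**Theorem 4.7 (Varying Signatures).** *If a nested signature is part of the input, knowledge base satisfiability is N2ExpTime-complete under both codings, and every satisfiable knowledge base has a model of at most doubly exponential size. Hardness holds for chains of transitive roles, without nominals and with 1 as the only number.*

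## 5 Conclusions

We have classified satisfiability in SHOQ for every choice of RBox and counted roles. For a fixed nested signature, counting on transitive roles is no harder, up to polynomial reductions, than it is without role inclusions. The complexity rises to ExpSpace only when a critical role meets both large upper bounds and large lower bounds. Over a nested signature with a critical role, binary numbers therefore cannot be reduced to unary ones in polynomial time unless NExpTime = ExpSpace.

Our tableaux are certificates. We have not designed a goal-directed procedure for finding them.

## A Appendix: Proofs

### A.1 Complexity

*Proof of Lemma 4.4.* Every node has at most $b$ children, which gives the bound on the number of records.

The algorithm guesses the root bag with all attributes except $\mathit{Succ}$. It universally chooses a record $x$ of the current bag. It then guesses the bag of $v_x$ in the same way, guesses the sets $\mathit{Succ}_r(x)$, checks (T1)–(T5) for $x$, and continues at $v_x$. These conditions use only data already guessed on the branch. It accepts if it reaches an empty bag within $H$ nodes. □

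*Upper bounds of Theorems 4.6 and 4.7.* By Theorem 4.5 and Lemma 4.4, a satisfiable input has a model of doubly exponential size. In the cases of Theorem 4.5(3) it has a model of exponential size. Guessing and checking a model gives the N2ExpTime and NExpTime bounds. For fixed $k$, both $b$ and $H$ are exponential, and alternating exponential time equals ExpSpace [4]. □

### A.2 Soundness

*Proof of Theorem 4.5(1).* Let $E_r=\{\langle x,y\rangle\mid y\in\mathit{Succ}_{\sqsubseteq r}(x)\}$. Interpret $r$ as the union of $E_r$ and the transitive closures $E_q^+$ for all transitive $q\sqsubseteq r$. This satisfies the RBox. The at-least axioms hold by (T2). The universal axioms hold by (T1) and condition 2 of the normal form.

Let $t$ be a pivot, let $B\in\mathit{Bnd}_t(x)$, and let $x,y_1,\dots,y_m$ be an $E_t$-path with $y_m\in B$. By (T3), $t\in\mathit{In}(y_i)$ and $B\in\mathit{Bnd}_t(y_i)$ for all $i$. By (T4) and downward induction on $i$, we get $y_m\in\{y_i\}\cup\mathit{Pool}_t(y_i)$. Hence $y_m\in\mathit{Reach}_t(x)$.

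A counted role $r$ is interpreted as $E_r$ if it is simple, and as $E_r\cup E_{\tau(r)}^+$ otherwise. So (T5) gives the at-most axioms. □

### A.3 Completeness

Let $c$ be the number of concept names of $\mathcal T$. Let $\bar n$ be its largest at-most number (0 if there is none), and let $M$ be the sum of its at-least numbers. For an element $a$ of a model and a pivot $t$, define:

- $\beta_t(a)=\{B\mid\sharp(t(a)\cap B)\le\bar n\}$;
- $Z_t(a)=\{b\in t(a)\mid b\in B\text{ for some }B\in\beta_t(a)\}$;
- $\mathit{In}(a)$, the set consisting of $u$ and all pivots along which $a$ has a predecessor. This set is closed upwards in the pivot tree.

Call $a$ *$t$-scarce* if $a\in B$ for some $B\in\beta_t(a)$. We use four immediate facts.

- If $b\in t(a)$, then $\beta_t(a)\subseteq\beta_t(b)$.
- All elements of $Z_t(a)$ are $t$-scarce.
- If $b\in t(a)$ is $t$-scarce and $\beta_t(b)=\beta_t(a)$, then $b\in Z_t(a)$.
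- If $t\sqsubseteq s$, then every $s$-scarce element is $t$-scarce.

The set $\Theta_t$ of *thresholds* contains 0 and all at-most numbers. For each axiom $A\sqsubseteq{\le}n\,r.B$ with $r$ non-transitive and $\tau(r)=t$, it also contains $n-e$ for $0\le e\le\min(n,M)$.

Let $\kappa_t(a)$ map each $B$ to the least threshold that is at least $\sharp(t(a)\cap B)$, or to $\infty$ if there is none. The vector $\kappa_t(a)$ determines $\beta_t(a)$ and is componentwise non-increasing along $t$. A model has *depth at most $D$* if, for each pivot $t$, the vector $\kappa_t$ changes at most $D$ times along any $t$-path. In every model,
$$\kappa_t\text{ changes at most }c\cdot\sharp\Theta_t\text{ times along a }t\text{-path.}\tag{1}$$

A model is *split* if $\mathit{In}(a)$ contains two children of a pivot $t$ only when $a$ is $t$-scarce.

**Lemma A.1.** *If $\mathcal T$ has a model of depth at most $D$, it has a split model of depth at most $D$.*

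*Proof.* For $b\in q(a)$, let $P(a,q,b)$ be the set of pivots $s$ with $q\in K_s$ and $b\in s(a)$. It is an upward closed chain containing $u$. Let $p(a,q,b)$ be its greatest member for which $b$ is scarce, or its least member if there is none. Then:

> (∗) If $b$ is $t$-scarce and $t\in P(a,q,b)$, then $p(a,q,b)$ depends only on $b$ and $t$.

The new domain consists of the copies $\langle a,p\rangle$, where $p$ is any pivot. A copy has the concept names of $a$. For every role $q$ and every $b\in q(a)$, draw a $q$-edge from each copy of $a$ to $\langle b,p(a,q,b)\rangle$. Then close under the RBox. The projection to the old model is a homomorphism, so the universal axioms hold. The at-least axioms hold by construction.

Consider an axiom $A\sqsubseteq{\le}n\,r.B$, with $a\in A$ and $b\in r(a)\cap B$. We show that only one copy of $b$ is an $r$-successor of a given copy of $a$.

- If $r$ is simple, all its subroles lie in the same sets $K_s$. So $P(a,q,b)$ is the same for all $q\sqsubseteq r$.
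- If $t=\tau(r)$ and $b\notin t(a)$, only drawn edges can lead to copies of $b$. For all $q\sqsubseteq r$ we have $P(a,q,b)=\{s\sqsupseteq t\mid b\in s(a)\}$.
- If $t=\tau(r)$ and $b\in t(a)$, then $b$ is $t$-scarce. Now (∗) applies both to the drawn edges with $q\sqsubseteq r$ and to the last drawn edges of $t$-paths.

So we have a model. By (∗) again, a count $\sharp(t(a)\cap B)$ that is at most $\bar n$ is unchanged, and larger counts do not decrease. Hence $\kappa_t$, scarcity and the depth bound are preserved.

Finally, let $\langle b,p\rangle$ have a predecessor along a child $t'$ of $t$, and suppose $b$ is not $t$-scarce. Then $b$ is not scarce for any pivot above $t$ either, so $p\sqsubseteq t'$. This can hold for only one child $t'$. □

A set $X$ of elements is *closed* if $Z_t(a)\subseteq X$ for all $a\in X$ and $t\in\mathit{In}(a)$.

**Lemma A.2.** *In a split model, the least closed set containing a given element has size $2^{\mathsf N^{O(k)}}$.*

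*Proof.* A *$t$-step* leads from $a$ to an element of $Z_t(a)$, where $t\in\mathit{In}(a)$. Each element has $2^{O(\mathsf N)}$ outgoing steps. So it suffices to bound the length of a shortest path of steps between two elements by $(3c+3)^k$.

Let $L(t)$ be the maximal length of a segment of such a path that uses only pivots $\sqsubseteq t$. Along the segment, $\beta_t$ changes at most $c$ times. Consider a part $a_0,\dots,a_m$ on which it is constant.

No $a_i$ with $i\ge2$ is $t$-scarce, since otherwise one $t$-step would lead from $a_0$ to $a_i$. So the step into such an $a_i$ is not a $t$-step, and $\mathit{In}(a_i)$ contains only one child of $t$. The pivots of the steps into and out of $a_i$ both belong to $\mathit{In}(a_i)$. Hence all steps of the part except the first use pivots in the subtree of a single child of $t$.

Thus $L(t)\le(c+1)(L'+2)$, where $L'$ is the maximum of $L$ over the children of $t$, or 0 if there are none. The bound follows by induction. □

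**Lemma A.3.** *If $\mathcal T$ has a model of depth at most $D$, it has a tableau with bags of size $2^{\mathsf N^{O(k)}}$ and branches of at most $(D+2)^k+1$ nodes.*

*Proof.* Take a split model of depth at most $D$, with domain $\Delta$. The *label* of an element is its set of concept names. For each $a$, choose a set $W(a)$ of at most $M$ successors that witnesses all its at-least axioms. Put $F_r(a)=W(a)\cap r(a)$.

**Stacks.** A stack is a sequence of entries $\langle t_0,\ell_0\rangle,\dots,\langle t_j,\ell_j\rangle$ with $j\ge-1$. Here $t_0=u$, each $t_{i+1}$ is a child of $t_i$, and the *leaders* $\ell_i$ belong to $\Delta$. Put $\Omega_{-1}=\Delta$ and
$$S_i=t_i(\ell_i),\qquad\Omega_i=\{b\in\Omega_{i-1}\cap(S_i\cup\{\ell_i\})\mid\kappa_{t_i}(b)=\kappa_{t_i}(\ell_i)\}.$$
We require $\ell_i\in\Omega_{i-1}$ and $t_i\in\mathit{In}(\ell_i)$. Then $t_i(b)\subseteq S_i$ for all $b\in\Omega_i$, and $S_{i+1}\subseteq S_i$. Let $d(b)$ be the largest $i$ with $b\in\Omega_i$.

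**Caches.** The *profile* of $b\in\Omega_i$ at entry $i$ consists of its label, all sets $\beta_t(b)$, and all numbers $\sharp((F_r(b)-S_i)\cap B)$. When entry $i$ is created, we choose one *representative* in $\Omega_i$ for each profile that occurs. The leader $\ell_i$ represents its own profile. The cache $C_i\subseteq S_i$ consists of:

- the elements of $W(b)\cap S_i$, for all representatives $b$;
- for each label, $(k+2)M$ elements of $S_i$ with that label, or all of them if there are fewer.

A cache has size $2^{\mathsf N^{O(1)}}$.

**The tree.** Records are copies of elements of $\Delta$. On any one branch each element is copied at most once, so we identify the visible records with their originals. They will always form a closed set.

The root has the empty stack, and its bag is the closure of an arbitrary element. Let $a$ be in the bag of $v$, let $j$ be the last index of the stack of $v$, and let $d=d(a)$. The stack of $v_a$ is obtained as follows.

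- **(R1)** If $d<j$, replace entry $d+1$ by $\langle t_{d+1},a\rangle$ and delete all later entries.
- **(R2)** If $d=j$ and $\mathit{In}(a)$ contains a child $t$ of $t_j$, append $\langle t,a\rangle$. To the empty stack, append $\langle u,a\rangle$.
- **(R3)** Otherwise keep the stack.

After (R1) or (R2), the bag of $v_a$ is the closure of the new cache, minus the elements already visible. After (R3) it is empty. Lemma A.2 gives the bound on bags.

*Claim 1. Let $b$ be in the bag of a node other than the root. With respect to the stack of this node:*

*(a) if $b\in\Omega_i$ and $i\ge0$, then $b$ is not $t_i$-scarce;*

*(b) $b\in S_h$, where $h=\min(d(b)+1,j)$.*

All leaders are visible at the parent node, and hence so are the sets $Z_{t_i}(\ell_i)$. A $t_i$-scarce element of $\Omega_i$ is $\ell_i$ or belongs to $Z_{t_i}(\ell_i)$, so it is not in the new bag. This proves (a).

Statement (b) holds for the cache, which lies in $S_j$. Every other element of the bag is reached from the cache by steps inside the bag. So let $b$ satisfy (b), and let a $t$-step lead from $b$ to an element $b'$ of the bag.

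Suppose $t\not\sqsubseteq t_h$, and let $i<h$ be largest with $t\sqsubseteq t_i$. Then $b\in\Omega_i$ and $t_{i+1}\in\mathit{In}(b)$. If $t=t_i$, then $b'\in Z_{t_i}(\ell_i)$ was already visible. If $t\ne t_i$, then $\mathit{In}(b)$ contains two children of $t_i$, which contradicts (a).

Hence $t\sqsubseteq t_h$ and $b'\in S_h$. If $h=j$, we are done. Otherwise $\kappa_{t_h}(b)\ne\kappa_{t_h}(\ell_h)$, and by monotonicity the same holds for $b'$. So $d(b')+1\le h$, and (b) holds for $b'$. This proves Claim 1.

By (b), rule (R1) replaces a leader by one of its $t_{d+1}$-successors with a different vector $\kappa_{t_{d+1}}$. In particular, it produces a stack.

Define the *rank* of an entry $\langle t,\ell\rangle$ as $D$ minus the largest number of changes of $\kappa_t$ on a $t$-path from $\ell$. Rules (R1) and (R2) strictly increase the sequence of ranks in the lexicographic order in which a proper prefix is smaller. There are at most $(D+2)^k$ such sequences. This gives the bound on branches.

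**Attributes.** A record $a$ in the bag of $v$ keeps its label and its set $\mathit{In}(a)$, and gets $\mathit{Bnd}_t(a)=\beta_t(a)$. With respect to the stack of $v$, put
$$\mathit{Pool}_t(a)=\begin{cases}Z_{t_i}(\ell_i)&\text{if }t=t_i\text{ and }a\in\Omega_i,\\ Z_t(a)&\text{otherwise.}\end{cases}$$
These sets are visible at $v$, because the visible set is closed.

*Claim 2. Let $y$ be visible at a node $w$ other than the root, and let $t\in\mathit{In}(y)$. With respect to the stack of $w$, let $i$ be largest with $t\sqsubseteq t_i$, and suppose $y\in S_i$. Then either $\mathit{Pool}_t(y)=Z_t(y)$, or $t=t_i$ and $\mathit{Pool}_t(y)=Z_t(\ell_i)$.*

Suppose the pool of $y$ was taken from entry $m$ of the stack under which $y$ was created. If entries $0,\dots,m$ have not changed since, the second alternative holds.

Otherwise, let $h\le m$ be the least index replaced since then, and let $\ell'$ be the leader of entry $h$ when $y$ was created. The pivot $t_h$ is unchanged, so $h\le i$ and $y\in S_h$. Therefore, in the componentwise order,
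$$\kappa_{t_h}(y)\le\kappa_{t_h}(\ell_h)\lneq\kappa_{t_h}(\ell')=\kappa_{t_h}(y).$$
This contradiction proves Claim 2.

**Successors.** Fix a record $a$. From now on we use the stack of $v_a$, so $a\in\Omega_j$. Let $a_i$ be the representative of the profile of $a$ at entry $i$. The sets $G_i=K_{t_i}-K_{t_{i+1}}$ for $i<j$, together with $G_j=K_{t_j}$, partition the roles.

We define an injective, label-preserving map $\varphi$ on $W(a)\subseteq S_0$. For $b\in W(a)$, let $h$ be largest with $b\in S_h$. If $b\in C_h$, put $\varphi(b)=b$. Otherwise $C_h$ has $(k+2)M$ elements with the label of $b$. Choose $\varphi(b)$ among them, outside $W(a)\cup W(a_0)\cup\dots\cup W(a_j)$ and different from all earlier choices. Note that $b\in S_i$ implies $\varphi(b)\in S_i$.

For $r\in G_i$, put
$$\mathit{Succ}_r(a)=\varphi\big(F_r(a)-S_i\big)\ \cup\ \big(F_r(a_i)\cap S_i\big).$$
Both parts lie in caches of the stack, so they are visible at $v_a$. They are disjoint, because an element of the first part lies outside $S_i$ or outside $W(a_i)$. Since $a$ and $a_i$ have the same profile,
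$$\sharp\big(\varphi(F_r(a)-S_i)\cap B\big)=\sharp\big((F_r(a_i)-S_i)\cap B\big).\tag{2}$$

**(T1) and (T2).** Every new edge has the same role, source label and target label as some edge of the model. This gives (T1). By (2) and disjointness, $\sharp(\mathit{Succ}_r(a)\cap B)=\sharp(F_r(a_i)\cap B)$. This gives (T2).

**(T3) and (T4) for a pivot $t=t_i$ on the stack.** Each $q\sqsubseteq t$ lies in some $G_{i'}$ with $i'\ge i$, and $F_q(a)\subseteq S_i$. Hence $\mathit{Succ}_{\sqsubseteq t}(a)\subseteq S_i$. As $\beta_t(a)=\beta_t(\ell_i)$, condition (T3) follows. Claim 2 gives
$$\mathit{Reach}_{t_i}(a)\subseteq S_i.\tag{3}$$
Moreover $\mathit{Pool}_t(a)=Z_t(\ell_i)$, both when entry $i$ is inherited and when $a$ is its leader. This gives (T4).

**(T3) and (T4) for a pivot $t\in G_i$ not on the stack.** Here $K_t\subseteq G_i$, and both $t(a)$ and $t(a_i)$ are subsets of $S_i$. So $\mathit{Succ}_{\sqsubseteq t}(a)=F_t(a_i)$. As $\beta_t(a)=\beta_t(a_i)$, condition (T3) follows. Claim 2 gives
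$$\mathit{Reach}_t(a)\subseteq t(a_i)\subseteq S_i.\tag{4}$$

Suppose $t\in\mathit{In}(a)$. If $i<j$, then $\mathit{In}(a)$ contains two children of $t_i$. Entries $0,\dots,i$ also belong to the stack under which $a$ was created, so this contradicts Claim 1(a). Thus $i=j$, and $\mathit{In}(a)$ contains a child of $t_j$. So $v_a$ was not made by (R3), and $a=\ell_j=a_j$. Since $\mathit{Pool}_t(a)=Z_t(a)$, inclusion (4) gives (T4).

**(T5).** Let $A\sqsubseteq{\le}n\,r.B$ apply to $a$, with $r\in G_i$. If $r$ is non-simple, then clearly $B\in\beta_{\tau(r)}(a)$. Let $Y$ be the set whose $B$-elements are counted in (T5). By (D3) there are two cases.

*Case $\tau(r)=t_i$.* By (3) and the definition of $\mathit{Succ}$,
$$Y\subseteq S_i\cup\varphi\big(F_r(a)-t_i(a)\big).$$
Let $e=\sharp((F_r(a)-t_i(a))\cap B)$. Then $\sharp(t_i(a)\cap B)\le n-e$. We have $e\le\min(n,M)$, and $e=0$ if $r$ is transitive, so $n-e\in\Theta_{t_i}$. Since $\kappa_{t_i}(a)=\kappa_{t_i}(\ell_i)$, also $\sharp(S_i\cap B)\le n-e$. Hence $\sharp(Y\cap B)\le n$.

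*Case $r$ lies in a component of $K_{t_i}-\{s\mid t_i\sqsubseteq s\}$.* This component is contained in $G_i$ and contains all subroles of $r$. Using (4) when $r$ is non-simple, we get
$$Y\subseteq\varphi\big(F_r(a)-S_i\big)\cup\big(r(a_i)\cap S_i\big).$$
By (2), $\sharp(Y\cap B)\le\sharp(r(a_i)\cap B)\le n$. □

By (1), every model has depth $2^{O(\mathsf N)}$. So Lemma A.3 proves Theorem 4.5(2), and every satisfiable $\mathcal T$ has a finite model.

If the at-most numbers or the at-least numbers are polynomially bounded, so are all $\sharp\Theta_t$, and Theorem 4.5(3) follows from (1). If no role is critical, then only linear pivots have thresholds other than 0 and the at-most numbers. The next lemma handles these pivots and completes the proof of Theorem 4.5.

**Lemma A.4.** *Fix a nested signature. Every satisfiable $\mathcal T$ has a model in which, for each linear pivot $t$, the vector $\kappa_t$ changes only polynomially often along a $t$-path.*

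*Proof.* Start with a finite model, and let $g$ be the number of at-least axioms. We shrink the linear roles and leave all other roles unchanged.

Let $t$ be linear. A *$t$-cluster* is a class of the relation "equal or mutually $t$-related". A $t$-successor of $a$ is *strict* if it lies outside the cluster of $a$. For an axiom $A\sqsubseteq{\ge}n\,t.B$, the *status* of an element is:

- 2 if it has at least $n$ strict $t$-successors in $B$;
- 0 if it has fewer than $n$ $t$-successors in $B$;
- 1 otherwise.

Status is constant on clusters and non-increasing along $t$. It drops from 1 to 0 whenever a cluster is left. A cluster is *active* if it has status 1 for some at-least axiom on $t$. All pairs in an active cluster are $t$-related.

We *keep for $t$* all pairs inside active clusters. For each axiom as above and each $a\in A$, we also keep $n$ witness edges. To choose them, list $t(a)\cap B$ so that every element comes after its strict successors, and take the first $n$ elements. These witnesses have status at most 1, while $a$ has status at least 1. So every edge kept for $t$ lies in an active cluster or strictly decreases some status.

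Reinterpret each linear role $t$ as the transitive closure of the edges kept for its subroles. Linear roles are closed under subroles, so the RBox still holds. Witnesses were kept and no edge was added, so $\mathcal T$ still holds.

Consider paths of edges kept for subroles of $t$. Let $f(t)$ be the largest number of edges on such a path that lie on no cycle of such edges. Only these edges can change $\kappa_t$ in the new model.

A path visits at most $g$ active $t$-clusters, each in one stretch, and the edges of these stretches lie on cycles. Outside these stretches it uses at most $2g$ edges kept for $t$. What remains is at most $3g+1$ segments, which use only edges kept for proper subroles of $t$. Hence
$$f(t)\le2g+(3g+1)f(t^-),$$
where $t^-$ is the greatest proper subrole of $t$, and the last term is 0 if there is none. So $f(t)<(3g+1)^m$, where the number $m$ of subroles of $t$ is bounded by a constant. □

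### A.4 Lower Bounds

**Lemma A.5.** *If $\Sigma$ has a critical role, satisfiability over $\Sigma$ with binary numbers is ExpSpace-hard.*

*Proof.* We reduce from the following game. The input is a Boolean circuit $\psi$ with $p$ pairs of arguments, each pair consisting of an $n$-bit address and a bit. Let $m=2^n-1$. Players $\exists$ and $\forall$ alternately choose bits $v_0,\dots,v_m$, and $\exists$ starts. Player $\exists$ wins if $\psi(i_1,v_{i_1},\dots,i_p,v_{i_p})$ holds for all addresses $i_1,\dots,i_p$.

Deciding the winner is ExpSpace-hard by [4]. The first bits encode the choices of an alternating exponential-time machine, and the later bits of $\exists$ spell out its computation table. Correctness and acceptance are conditions on boundedly many bits at a time, whose positions a circuit of polynomial size can recognize.

Let $r$ be critical, and let $t\sqsubseteq r$ be transitive and not linear. If $t$ has a non-transitive subrole, call it both $q_0$ and $q_1$. Otherwise let $q_0$ and $q_1$ be incomparable subroles of $t$. A *child* of an element is a $q_0$-successor or a $q_1$-successor. Every descendant is then a $t$-successor, and so an $r$-successor.

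We use pairwise disjoint concept names *Node*, *Test*, *Probe*$_1,\dots,$*Probe*$_p$, *Reg* (registers) and *Pad*$_0,\dots,$*Pad*$_{n-1}$. Further names give each element an address, a value bit and a flag *Win*. A *Test* element has $p$ addresses and $p$ values. The knowledge base says the following.

1. Some *Node* has address 0 and satisfies *Win*.
2. A *Node* with address $i<m$ has *Node* children of both values, and all its *Node* children have address $i+1$. If it satisfies *Win*, it has a *Node* child satisfying *Win*, and such children of both values when $i+1$ is odd.
3. A *Node* with address $m$ has a *Test* child whose addresses are all 0. A *Test* whose tuple of addresses is not the last has a *Test* child, and all its *Test* children have the next tuple.
4. *Win* passes to *Test* children. The addresses and values of a *Test* satisfying *Win* satisfy $\psi$.
5. A *Test* has a *Probe*$_h$ child for each $h$, and all such children carry its $h$-th address and value.
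6. Each *Node* and each probe has a *Reg* child, and all its *Reg* children carry its address and value.
7. Every *Node* satisfies ${\le}(2m+1)\,r.(\mathit{Reg}\sqcup\bigsqcup_h\mathit{Pad}_h)$. If bit $h$ of its address is 1, it satisfies ${\ge}2^h\,r.\mathit{Pad}_h$.

Items 1–6 are ALC statements of polynomial size, using the usual bitwise axioms and one name per gate of $\psi$. By item 7, a *Node* with address $i$ has at most $2m+1-i$ registers among its descendants.

Take a model and a path $x_0,\dots,x_m$ of *Node* children with addresses $0,\dots,m$ and values $v_0,\dots,v_m$. Below $x_i$ there are registers of both values for each address greater than $i$, by items 2 and 6. For each address at most $i$ there is at least one register, by the tests below $x_m$. This accounts for
$$2(m-i)+(i+1)=2m+1-i$$
registers. So $x_i$ has exactly one register with address $i$ below it, and by item 6 its value is $v_i$.

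Hence every test below $x_m$ pairs each of its addresses $i$ with the value $v_i$. Following the *Win* nodes therefore gives a winning strategy for $\exists$.

Conversely, suppose $\exists$ wins. Take the full game tree after a winning first move, and let *Win* mark her winning positions and the tests below winning leaves. Attach the tests and probes with the true values. Use one shared register for each pair of an address and a value, and give each *Node* with address $i$ its own $i$ padding elements.

Let $E$ be the child relation, which does not include edges to padding elements. If $q_0=q_1$, interpret this role as $E$. Otherwise interpret $q_\varepsilon$ as the set of $E$-edges whose source has depth $\varepsilon$ modulo 2. This relation has no two consecutive edges, so it is transitive. Interpret the other roles as follows:

- $r$ as $E^+$ together with the edges from each *Node* to its own padding elements;
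- a proper subrole of $r$ as $E^+$ if it lies strictly above $q_0$ or $q_1$, and as empty otherwise;
- a role that is not a subrole of $r$ as the universal relation.

The RBox holds because $r$ is not transitive. Every *Node* has exactly $2m+1$ successors counted in item 7, and items 1–6 hold by construction. □

**Lemma A.6.** *Satisfiability is NExpTime-hard over every signature with a non-simple counted role. It is N2ExpTime-hard over chains of transitive counted roles given in the input. Both bounds hold without nominals and with 1 as the only number.*

*Proof.* A domino system consists of tiles, horizontal and vertical matching relations, and a corner tile. Consider the problem of tiling a square of side $2^{L+1}-1$. By the standard encoding of Turing machines (see [3]), it is NExpTime-hard when $L$ is given in unary. It is N2ExpTime-hard when $L=2^n-1$ and $n$ is given in unary.

The *pyramid* has the points $\langle\ell,i,j\rangle$ with $0\le\ell\le L$ and $0\le i,j\le2^{\ell+1}-2$. For $\ell<L$, the children of such a point are $\langle\ell+1,2i+a,2j+b\rangle$, with *offsets* $a,b\in\{0,1,2\}$. Its *colour* is $\langle i,j\rangle$ modulo 8.

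The grandchildren of a point have distinct colours. Two points on a level $\ell\ge1$ whose coordinates differ by at most 1 have a common parent. In particular, any two distinct parents of a point have a common parent.

We give every element a level and a colour. We assert an individual of level 0 and colour $\langle0,0\rangle$, marked as the origin, and express three requirements.

- **(P1)** An element of level $\ell<L$ has, for each offset, a successor of level $\ell+1$ with the corresponding colour. If the element is marked as the origin, so is some such successor for offset $\langle0,0\rangle$.
- **(P2)** Two such steps from one element reach at most one element of each colour.
- **(P3)** Elements of level $L$ carry one tile each, and those marked as the origin carry the corner tile. The successors in (P1) of an element of level $L-1$ carry matching tiles at adjacent offsets.

Given a model, fix witnesses for (P1) and map the pyramid into the model level by level, sending children to witnesses. If a point has two parents, their common parent and (P2) show that both give it the same image. Adjacent points of level $L$ have a common parent, so (P3) yields a tiling.

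It remains to express (P1)–(P3) by axioms that hold in the pyramid itself when its last level is correctly tiled.

*Fixed signature.* Let $t\sqsubseteq r$, with $t$ transitive and $r$ counted. Use one concept name $\mathit{Lev}_\ell$ per level. Express (P1) and (P3) with $\exists t$ and $\forall t$. Express (P2) by
$$\mathit{Lev}_\ell\sqsubseteq{\le}1\,r.(\mathit{Lev}_{\ell+2}\sqcap\mathit{Col})$$
for each colour $\mathit{Col}$. In the pyramid, interpret every role as the descendant relation.

*Chains.* Let $t_1\sqsubseteq\dots\sqsubseteq t_n$, and write levels with $n$ bits. Let the concept $[x]_h$ say that the level is $x$ modulo $2^h$. Universal axioms say that $t_h$ preserves all bits except the lowest $h$. Express (P1) by
$$[2^{h-1}-1]_h\sqcap\mathit{Col}\sqsubseteq\exists t_h.\big([2^{h-1}]_h\sqcap\mathit{Col}'\big)\qquad(1\le h\le n),$$
for each child colour $\mathit{Col}'$ of $\mathit{Col}$, and likewise for the origin. Express (P3) with $t_1$. Express (P2) by
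$$[2^{h-1}+\varepsilon-2]_h\sqsubseteq{\le}1\,t_h.\big([2^{h-1}+\varepsilon]_h\sqcap\mathit{Col}\big)\qquad(2\le h\le n,\ \varepsilon\in\{0,1\}).$$

To see that these axioms give (P2), let $\ell\le L-2$ and $\varepsilon=\ell\bmod2$. Choose $h$ so that $\ell+2-\varepsilon$ is an odd multiple of $2^{h-1}$. The two steps from level $\ell$ use $t_1$ and $t_h$ in some order, so the axiom for $h$ and $\varepsilon$ applies to them.

In the pyramid, let $t_h$ relate a point to those descendants whose level differs from its own only in the lowest $h$ bits. These relations are transitive and form a chain. Each at-most axiom then counts only grandchildren of one colour, so all axioms hold. □

**Lemma A.7.** *If $\Sigma$ is not nested, satisfiability over $\Sigma$ is undecidable.*

*Proof.* The recursion of Definition 2.1 reaches a component $K$ with two distinct maximal transitive roles $t_0$ and $t_1$. The set $K$ is connected and closed under subroles, and each of its roles has a counted superrole in $K$. We reduce from tiling the plane [2].

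Every element has one tile and one colour $C_{i,j}$, with $i\in\mathbb Z_6$ and $j\in\mathbb Z_2$. The axioms are:

- $\top\sqsubseteq{\le}1\,s.C_{i,j}$ for all counted $s\in K$;
- $C_{i,j}\sqsubseteq\exists t_j.C_{i,j+1}$;
- $C_{i,j}\sqsubseteq\exists t_j.C_{i+2,j+1}\sqcap\exists q.C_{i-1,j}\sqcap\exists q.C_{i+1,j}$ for even $i$ and all $q\in K$;
- the tile of a $C_{i,j}$-element matches vertically the tiles of its $t_j$-successors in $C_{i,j+1}$;
- for even $i$, it matches horizontally the tiles of its $t_0$-successors in $C_{i-1,j}$ and $C_{i+1,j}$.

The ABox asserts an instance of $C_{0,0}$.

In a model, each role of $K$ gives an element at most one successor of each colour. As $K$ is connected, an element of $C_{i,j}$ with $i$ even has the same $C_{i+1,j}$-successor for all roles of $K$. The same holds for $C_{i-1,j}$. Call these two elements its *neighbours*.

We define elements $f(x,y)$ of colour $C_{x,y}$ for $0\le x\le2y+1$, so that horizontally adjacent points are joined by neighbour edges. Row 0 consists of the asserted individual and its right neighbour. Given row $y$, put $t=t_{y\bmod2}$. Let $f(x,y+1)$, for $x\le2y+1$, be the $t$-successor of $f(x,y)$ of the required colour. Let $f(2y+2,y+1)$ be the $t$-successor of $f(2y,y)$ of the required colour, and let $f(2y+3,y+1)$ be its right neighbour.

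For even $x\le2y$, the neighbours of $f(x,y+1)$ and the defined elements $f(x\pm1,y+1)$ are $t$-successors of $f(x,y)$. So those of equal colour coincide. The same argument at $f(2y,y)$ handles the left neighbour of $f(2y+2,y+1)$. Thus arbitrarily large squares are tiled, and by compactness so is the plane.

Conversely, take a tiling of $\mathbb Z^2$. Let $H$ join $\langle x,y\rangle$ to $\langle x\pm1,y\rangle$ for even $x$. For $y\equiv j\pmod2$, let $V_j$ join $\langle x,y\rangle$ to $\langle x,y+1\rangle$, and also to $\langle x+2,y+1\rangle$ when $x$ is even. Put $T_j=(H\cup V_j)^+$.

Interpret $q\in K$ as $H\cup\bigcup_{t_j\sqsubseteq q}T_j$, and every other role as universal. By maximality of $t_0$ and $t_1$, each transitive role of $K$ becomes $H$, $T_0$ or $T_1$, all of which are transitive. So the RBox holds. The successors of $\langle x,y\rangle$ along roles of $K$ lie in $\{x-1,\dots,x+3\}\times\{y,y+1\}$ and therefore have distinct colours. Hence all axioms hold. □

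Lemmas A.5–A.7 and the upper bounds of Section A.1 prove Theorems 4.6 and 4.7.
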